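\documentclass[11pt,fleqn]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{enumerate}

\numberwithin{equation}{section}

\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}[assumption]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\FF}{\emph{first-vs-full}}
\newcommand{\FL}{\emph{first-vs-last}}

\begin{document}

\title[A short proof for U-statistic change-point tests]{U-statistic change-point tests under fixed alternatives: a short proof of the limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A CUSUM test based on a U-statistic may compare the beginning of a sample with the whole sample or with the remainder. Dehling, Vogel and Wendler determined the limits of the two resulting processes under a fixed alternative and deduced a criterion for choosing between the tests. We give a short, self-contained proof of their theorem. One pathwise estimate for the U-statistic of an arbitrary interval covers both processes and both sides of the change-point, and no weighted partial sums occur. Only four of the ten original moment conditions are used, with first moments in place of second moments, and the convergence holds in mean. The argument also applies under the null hypothesis and under local alternatives. In the latter case, the asymptotic equivalence of the two processes requires an additional condition at the end of the sample, which we identify.
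\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The CUSUM test looks for a change in a series $X_1,\ldots,X_n$ by comparing sample means over different parts of the series. Other parameters can be tested by using U-statistics in place of means. For a symmetric, measurable kernel $h:\R^p\times\R^p\to\R$ and an interval of integers $I=k{:}l=\{k,\ldots,l\}$, let
\[
  U_I=\binom{|I|}{2}^{-1}\sum_{i,j\in I,\ i<j}h(X_i,X_j),
\]
with $U_I=0$ if $|I|\le1$. The \FF\ and the \FL\ process are
\begin{equation}\label{eq:D}
  D_n^F(k)=k\,(U_{1:k}-U_{1:n}),\qquad
  D_n^L(k)=\frac{k(n-k)}{n}\,(U_{1:k}-U_{(k+1):n}),
\end{equation}
where $0\le k\le n$. Each yields a test that rejects when the maximal absolute value of the process is large.

U-statistics have a long history in change-point analysis, see, e.g., \citet{GH}. For dependent data, \citet{BK} studied $D_n^L$ and \citet{DVWW} studied $D_n^F$. Section~4 of the latter paper treats Kendall's tau under a fixed alternative. \citet{LCH} use the \FL\ construction in high dimensions. A systematic comparison of the two processes is due to \citet{DVW}, henceforth DVW. Its central result, their Theorem~2.9, says that under a fixed alternative $n^{-1}D_n^F$ and $n^{-1}D_n^L$ converge uniformly to two explicit functions. Their criterion for choosing a test is read off from these functions.

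Our aim is a simpler proof of that theorem. The proof in DVW, the only one we know of, expands $D_n^F$ into eight double sums by means of the decomposition of \citet{Hoeffding}. The constant terms are evaluated separately before and after the change. One of the linear terms is bounded by seven partial sums, three of which carry weights. The other linear terms and the process $D_n^L$ require analogous calculations. We start from the same decomposition and replace these calculations by three observations.
\begin{enumerate}[(A)]
\item Both processes are linear combinations, with coefficients in $[-1,1]$, of the quantities $|I|U_I$. It suffices to approximate $|I|U_I$, and one formula does so for every position of $I$.
\item\label{it:B} The two linear terms of the decomposition should be added before they are estimated. Their sum runs over all ordered pairs $i\ne j$ in $I$. For fixed $j$, the index $i$ then runs over two intervals, so ordinary partial sums suffice, wherever the change lies.
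\item\label{it:C} A short stretch at either end of a sample of size $n$ has the same law as in a sample of half that size. This gives a one-line recursion for the degenerate term.
\end{enumerate}
The main saving comes from (\ref{it:B}). Several other ingredients are borrowed. The decomposition for arrays and the eccentricity $\rho_{FG}$ below are taken from DVW, whose Appendix~B.8 also contains the formula for the constant part of $U_{1:k}$. Splitting $D_n^L$ into a forward and a backward process is standard, cf.\ \citet[Section~3.1]{BK}. The recursion in (\ref{it:C}) is a compact form of the dyadic blocking used for H\'ajek--R\'enyi inequalities \citep[e.g.][]{FK} and in Proposition~B.1 of DVW. No result of these papers is needed in the proof.

Section~\ref{sec:fixed} states the theorem, and Section~\ref{sec:local} records what the argument gives under the null hypothesis and local alternatives. Section~\ref{sec:examples} has two examples, and Section~\ref{sec:conclusion} a summary. The proofs are in the appendices. That of the main theorem consists of Appendix~\ref{app:main} alone.

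\section{Asymptotic results}\label{sec:asym}

Let $(X_i)_{i\in\Z}$ and $(Y_i)_{i\in\Z}$ be strictly stationary sequences in $\R^p$ with marginal distributions $F$ and $G$. Fix $\tau\in(0,1)$ and put $m=[n\tau]$. The sample of size $n$, on which (\ref{eq:D}) is computed, is
\[
  X_{in}=X_i\quad(1\le i\le m),\qquad X_{in}=Y_i\quad(m<i\le n).
\]
The kernel is taken to be integrable with respect to $F\otimes F$, $G\otimes G$ and $F\otimes G$. The three integrals are denoted by $\theta_F$, $\theta_G$ and $\theta_{FG}$, and
\[
  \rho_{FG}=\theta_{FG}-(\theta_F+\theta_G)/2
\]
is the \emph{eccentricity}. Let $\theta_{ijn}$ be the integral of $h$ with respect to the product of the laws of $X_{in}$ and $X_{jn}$, and let $h_{1ijn}(x)=E\,h(x,X_{jn})-\theta_{ijn}$. The Hoeffding decomposition
\begin{equation}\label{eq:hoeffding}
  h(x,y)=\theta_{ijn}+h_{1ijn}(x)+h_{1jin}(y)+h_{2ijn}(x,y)
\end{equation}
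defines the degenerate term $h_{2ijn}$. By a \emph{segment} we mean an interval of the form $1{:}k$ or $(k+1){:}n$. Put
\[
  R_n(I)=\sum_{i,j\in I,\ i<j}h_{2ijn}(X_{in},X_{jn}),\qquad
  R_n^*=\max_{I\text{ segment}}|R_n(I)|,
\]
\[
  M_n=\max_{1\le j,k\le n}\Big|\sum_{i=1}^k h_{1ijn}(X_{in})\Big|.
\]
Finally, let $\lambda(t)=(t\wedge\tau)-t\tau$ for $0\le t\le1$.

\subsection{Fixed alternatives}\label{sec:fixed}

Here neither of the two sequences depends on $n$. We impose the following condition.

\begin{assumption}\label{ass:fixed}
$E M_n=o(n)$ and $E R_n^*=o(n^2)$ as $n\to\infty$.
\end{assumption}

\begin{theorem}\label{th:fixed}
If Assumption~\ref{ass:fixed} holds, then
\[
  \sup_{0\le t\le1}\Big|\frac1nD_n^F([nt])-\Psi_1(t)\Big|\to0,\qquad
  \sup_{0\le t\le1}\Big|\frac1nD_n^L([nt])-\Psi_2(t)\Big|\to0
\]
in mean, and hence in probability, where, with $0/0=0$,
\begin{align*}
  \Psi_1(t)&=\lambda(t)(\theta_F-\theta_G)
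     +2\rho_{FG}\Big\{\frac{\tau(t-\tau)^+}{t}-t\tau(1-\tau)\Big\},\\
  \Psi_2(t)&=\lambda(t)(\theta_F-\theta_G)
     +2\rho_{FG}\Big\{(1-t)\frac{\tau(t-\tau)^+}{t}-t\,\frac{(1-\tau)(\tau-t)^+}{1-t}\Big\}.
\end{align*}
\end{theorem}

\begin{remark}\label{rem:fixed}\mbox{}
\begin{enumerate}[(1)]
\item Theorem~\ref{th:fixed} contains Theorem~2.9 of DVW, where the same functions are written out separately for $t<\tau$ and $t\ge\tau$. Indeed, their Assumption~2.8 consists of ten moment bounds. The two in its first part amount to $E(R_n^*)^2=o(n^4)$. As $h_{1ijn}$ depends on $j$ only through the law of $X_{jn}$, it is enough to take $j\in\{1,n\}$ in $M_n$. So the first bounds in their displays (2.9) and (2.10) amount to $EM_n^2=o(n^2)$. Assumption~\ref{ass:fixed} follows by the Cauchy--Schwarz inequality, and the other six bounds are not needed.
\item The comparison of the tests in DVW rests on the identity
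\[
  \Psi_2(t)-\Psi_1(t)=\frac{2\lambda(t)^2}{1-t}\,\rho_{FG},\qquad 0<t<1.
\]
Let $\theta_F\ne\theta_G$. At any point where both limits have the sign of $\theta_F-\theta_G$, we get $|\Psi_1|>|\Psi_2|$ if $\rho_{FG}(\theta_G-\theta_F)$ is positive, and $|\Psi_1|<|\Psi_2|$ if it is negative.
\end{enumerate}
\end{remark}

For independent observations, Lemma~B.7 of DVW verifies their assumption for square integrable kernels. For Assumption~\ref{ass:fixed}, the integrability needed to define the limits is enough.

\begin{proposition}\label{prop:indep}
If $X_{1n},\ldots,X_{nn}$ are independent for each $n$, then Assumption~\ref{ass:fixed} holds.
\end{proposition}

\subsection{Null hypothesis and local alternatives}\label{sec:local}

We now let the stationary sequence after the change depend on $n$, and write $(Y_{in})_{i\in\Z}$ and $G_n$ for it and its marginal distribution. The null hypothesis is the case $Y_{in}=X_i$. Let $h_1(x)=E\,h(x,X_0)-\theta_F$ and
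\[
  M_n'=\max_{1\le j,k\le n}\Big|\sum_{i=1}^k\{h_{1ijn}(X_{in})-h_1(X_i)\}\Big|.
\]

\begin{assumption}\label{ass:local}
As $n\to\infty$,
\begin{enumerate}[(1)]
\item $\big(2n^{-1/2}\sum_{i=1}^{[nt]}h_1(X_i)\big)_{0\le t\le1}$ converges in distribution in $D[0,1]$ to $\sigma_hW$, for a constant $\sigma_h$ and a standard Brownian motion $W$,
\item $\sqrt n(\theta_F-\theta_{G_n})\to\Delta\in\R$ and $\sqrt n\,\rho_{FG_n}\to0$,
\item $EM_n'=o(n^{1/2})$ and $ER_n^*=o(n^{3/2})$.
\end{enumerate}
\end{assumption}

As in Remark~\ref{rem:fixed}, this follows from the hypotheses of Theorem~2.2 of DVW (null hypothesis) and from those of their Theorem~2.6 (local alternatives). We have inserted the factor $2$ in (1) to match their definition $\sigma_h^2=4\sum_{k\in\Z}\operatorname{Cov}(h_1(X_0),h_1(X_k))$.

\begin{theorem}\label{th:local}
Suppose that Assumption~\ref{ass:local} holds.
\begin{enumerate}[(1)]
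\item The process $\big(n^{-1/2}D_n^F([nt])-\Delta\lambda(t)\big)_{0\le t\le1}$ converges in distribution in $D[0,1]$ to $\sigma_hB$, with $B$ a Brownian bridge.
\item For every $\eta\in(0,1)$, we have $\sup_{0\le t\le1-\eta}|D_n^F([nt])-D_n^L([nt])|=o_P(\sqrt n)$.
\item Part (2) holds with $\eta=0$ if and only if
\begin{equation}\label{eq:end}
  \max_{1\le l\le n}\frac{|R_n((n-l+1){:}n)|}{l}=o_P(\sqrt n).
\end{equation}
This condition is satisfied under the null hypothesis. It is also satisfied if each sample consists of independent observations and $E\,h^2(X_{in},X_{jn})$ is bounded uniformly in $i<j\le n$ and $n$.
\end{enumerate}
\end{theorem}

This recovers Theorems~2.2 and 2.6\,(1) of DVW. Their Theorem~2.6\,(2) asserts the case $\eta=0$ without (\ref{eq:end}). Section~\ref{sec:counter} shows that it can fail in that generality.

\section{Examples}\label{sec:examples}

\subsection{Gini's mean difference}

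Let $p=1$ and $h(x,y)=|x-y|$, and let $F$ and $G$ have finite means. Since $|x-y|=\int(\Ind{x\le s}-\Ind{y\le s})^2\,ds$, Fubini's theorem gives $\theta_{FG}=\int(F+G-2FG)(s)\,ds$. Applying this also to the pairs $(F,F)$ and $(G,G)$, we find
\[
  \rho_{FG}=\int\{F(s)-G(s)\}^2\,ds,
\]
the well-known formula for half the energy distance \citep[see][]{SR}. Thus $\rho_{FG}>0$ whenever $F\ne G$. The comparison in Remark~\ref{rem:fixed}\,(2) therefore favors \FF\ for an increase in scale and \FL\ for a decrease, as found by DVW.

\subsection{An effect at the end of the sample}\label{sec:counter}

Let $(\xi_i)_{i\in\Z}$ be independent standard normal variables, and let $S$ be a symmetric random sign independent of them. Consider the stationary sequences
\[
  X_i=(\xi_i,\xi_{i+1},0),\qquad Y_{in}=(\xi_i,\xi_{i+1},(-1)^inS)
\]
and the kernel
\[
  h\big((u,v,w),(u',v',w')\big)=(u+u')/2+w\Ind{v=u'}+w'\Ind{v'=u}.
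\]
The normal law has no atoms, so $\theta_{ijn}=0$ and $h_{1ijn}(u,v,w)=h_1(u,v,w)=u/2$. In particular, $h_{1ijn}(X_{in})-h_1(X_i)=0$ for all $i,j$. For $i<j$, almost surely,
\[
  h_{2ijn}(X_{in},X_{jn})=(-1)^inS\,\Ind{i>m,\ j=i+1}.
\]
The signs alternate, and hence $R_n^*\le n$. With Donsker's theorem, Assumption~\ref{ass:local} follows for $\sigma_h=1$ and $\Delta=0$. Assumptions~2.4 and 2.5 of DVW hold too, since $(R_n^*)^2\le n^2=o(n^3)$ and all other quantities in them vanish. But $|R_n((n-1){:}n)|=n$ for large $n$, so (\ref{eq:end}) fails. By Theorem~\ref{th:local}\,(3), the two processes are not asymptotically equivalent on $[0,1]$.

\section{Conclusion}\label{sec:conclusion}

Under a fixed alternative, the U-statistic of a segment is close to the parameter of the mixture of $F$ and $G$ that the segment contains. The limits of the \FF\ and the \FL\ process are two linear combinations of this one approximation. The linear part of the error is controlled pathwise by unweighted partial sums. Stationarity is needed only for the degenerate part on short segments. This is also the step that requires an extra condition when the sequence after the change varies with $n$.

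\appendix

\section{Proofs of Section \ref{sec:fixed} (Fixed alternatives)}

\subsection{The limit theorem}\label{app:main}

Write $V(I)=|I|U_I$, so that
\begin{equation}\label{eq:DV}
\begin{aligned}
  D_n^F(k)&=V(1{:}k)-\tfrac kn\,V(1{:}n),\\
  D_n^L(k)&=\big(1-\tfrac kn\big)V(1{:}k)-\tfrac kn\,V((k+1){:}n).
\end{aligned}
\end{equation}
We approximate $V(I)$ by means of the function
\[
  Q(a,b)=a\theta_F+b\theta_G+\frac{2ab}{a+b}\,\rho_{FG},\qquad Q(0,0)=0,
\]
which is continuous on $[0,\infty)^2$ and homogeneous of degree one.

\begin{lemma}\label{lem:interval}
Let $I\subset1{:}n$ be an interval with $|I|\ge2$ that contains $a$ indices $i\le m$ and $b$ indices $i>m$. Then
\[
  |V(I)-Q(a,b)|\le|\rho_{FG}|+16M_n+4|R_n(I)|/|I|.
\]
\end{lemma}

\begin{proof}
For $i<j$ we have $\theta_{ijn}=(\theta_{iin}+\theta_{jjn})/2+\rho_{FG}\Ind{i\le m<j}$. Summing (\ref{eq:hoeffding}) over the pairs $i<j$ in $I$ therefore gives
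\begin{equation}\label{eq:identity}
  V(I)=a\theta_F+b\theta_G+\frac{2}{|I|-1}\big\{ab\,\rho_{FG}+L_n(I)+R_n(I)\big\},
\end{equation}
where the two linear terms have been combined into
\[
  L_n(I)=\sum_{j\in I}\ \sum_{i\in I\setminus\{j\}}h_{1ijn}(X_{in}).
\]
For fixed $j$, the set $I\setminus\{j\}$ consists of at most two intervals, and the sum over each is a difference of two partial sums bounded by $M_n$. Hence $|L_n(I)|\le4|I|M_n$. The claim follows from $|I|-1\ge|I|/2$ and
\[
  0\le\frac{2ab}{|I|-1}-\frac{2ab}{|I|}=ab\Big/\binom{|I|}{2}\le1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:halving}
If $ER_n^*=o(n^{1+\gamma})$ for some $\gamma>0$, then
\[
  E\max_{1\le k\le n}\frac{|R_n(1{:}k)|}{k}=o(n^\gamma),\qquad
  E\max_{1\le k\le n}\frac{|R_n((n-k+1){:}n)|}{k}=o(n^\gamma).
\]
\end{lemma}

\begin{proof}
Let $c_n$ be either of the two expectations, $\delta=\tau\wedge(1-\tau)$ and $K=[\delta n/2]$. In the samples of sizes $n$ and $\lceil n/2\rceil$ alike, the first $K$ observations are $X_1,\ldots,X_K$ and the last $K$ are consecutive terms of $(Y_i)$. On these stretches the degenerate kernel is determined by $F$ alone and by $G$ alone, respectively. By stationarity, the maximum over $k\le K$ thus has the same law in both samples. All other $k$ exceed $\delta n/2$, so
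\[
  c_n\le c_{\lceil n/2\rceil}+\frac{2ER_n^*}{\delta n}.
\]
Given $\epsilon>0$, choose $N\ge2$ such that the last term is at most $\epsilon n^\gamma$ for $n>N$, and $c_l\le ER_l^*<\infty$ for $l>N/2$. Iterate the inequality until the index is at most $N$. As $\lceil n/2\rceil\le2n/3$ for $n\ge2$, we obtain, for $n>N$,
\[
  c_n\le\max_{N/2<l\le N}c_l+\frac{\epsilon n^\gamma}{1-(2/3)^\gamma}.
\]
Since $\epsilon$ was arbitrary, $c_n=o(n^\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
By Lemma~\ref{lem:interval} and Lemma~\ref{lem:halving} with $\gamma=1$,
\[
  E\max_{I\text{ segment}}\Big|\frac{V(I)}{n}-Q\Big(\frac an,\frac bn\Big)\Big|\to0,
\]
where $a$ and $b$ are the counts belonging to $I$. (Segments with $|I|\le1$ contribute at most $(|\theta_F|+|\theta_G|)/n$.) The function $Q$ is uniformly continuous on $[0,1]^2$. Hence $n^{-1}V(1{:}[nt])$ and $n^{-1}V(([nt]+1){:}n)$ converge, in mean with respect to the supremum norm, to
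\begin{align*}
  A(t)&=Q\big(t\wedge\tau,(t-\tau)^+\big)
       =\ell(t)+2\rho_{FG}\frac{\tau(t-\tau)^+}{t},\\
  C(t)&=Q\big((\tau-t)^+,1-(t\vee\tau)\big)
       =\ell(1)-\ell(t)+2\rho_{FG}\frac{(1-\tau)(\tau-t)^+}{1-t},
\end{align*}
respectively, where $\ell(t)=t\theta_G+(t\wedge\tau)(\theta_F-\theta_G)$. By (\ref{eq:DV}), the processes $n^{-1}D_n^F([nt])$ and $n^{-1}D_n^L([nt])$ converge in the same sense to
\[
  A(t)-tA(1)\qquad\text{and}\qquad(1-t)A(t)-tC(t).
\]
These are $\Psi_1(t)$ and $\Psi_2(t)$, because $\ell(t)-t\ell(1)=\lambda(t)(\theta_F-\theta_G)$.
\end{proof}

\subsection{Independent sequences}

\begin{proof}[Proof of Proposition \ref{prop:indep}]
We use the standard martingale and truncation arguments. Suppose first that $E\,h^2(X_{in},X_{jn})$ is bounded uniformly in $i<j\le n$ and $n$. The sums
\[
  \sum_{i=1}^kh_{1ijn}(X_{in})\quad(j=1,n),\qquad R_n(1{:}k),\qquad R_n((n-k+1){:}n)
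\]
have summands with bounded second moments, and each summand integrates to zero in any one of its arguments. By independence, the summands are orthogonal and the sums are martingales in $k$. Doob's $L^2$ inequality gives $EM_n=O(\sqrt n)$ and
\begin{equation}\label{eq:doob}
  E\max_{I\text{ segment},\ |I|\le l}|R_n(I)|\le c\,l\qquad(l\ge1),
\end{equation}
with $c$ independent of $l$ and $n$. In particular, $ER_n^*=O(n)$.

In general, let $\|h\|$ be the largest of the integrals of $|h|$ with respect to $F\otimes F$, $G\otimes G$ and $F\otimes G$. The quantity $EM_n/n+ER_n^*/n^2$ is subadditive in $h$, and it is at most $6\|h\|$ by the triangle inequality. It tends to zero for the bounded kernel $h\Ind{|h|\le r}$. So its upper limit for $h$ is at most $6\|h\Ind{|h|>r}\|$, which vanishes as $r\to\infty$.
\end{proof}

\section{Proofs of Section \ref{sec:local} (Null hypothesis and local alternatives)}

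\begin{proof}[Proof of Theorem \ref{th:local}]
Subtract $h_1(X_i)$ from each summand of $L_n(I)$. The argument of Lemma~\ref{lem:interval} then gives
\[
  \Big|L_n(I)-(|I|-1)\sum_{i\in I}h_1(X_i)\Big|\le4|I|M_n'.
\]
The eccentricity contributes at most $n|\rho_{FG_n}|=o(\sqrt n)$ to (\ref{eq:identity}). With $\zeta_{in}=\theta_{iin}+2h_1(X_i)$, it follows that, uniformly over all segments,
\begin{equation}\label{eq:linear}
  V(I)=\sum_{i\in I}\zeta_{in}+\frac{2R_n(I)}{|I|-1}+o_P(\sqrt n).
\end{equation}
For $|I|\le1$ we read the fraction as zero, and (\ref{eq:linear}) holds because $\zeta_{1n}$ and $\zeta_{nn}$ are $O_P(1)$. The first assertion of Lemma~\ref{lem:halving} remains valid, since its proof compares only observations before the change. Taking $\gamma=1/2$, we may therefore drop the fraction in (\ref{eq:linear}) for all $I=1{:}k$.

Part (1): By (\ref{eq:DV}), uniformly in $k$,
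\[
  D_n^F(k)=\Big((k\wedge m)-\frac{km}{n}\Big)(\theta_F-\theta_{G_n})
  +2\sum_{i=1}^kh_1(X_i)-\frac{2k}{n}\sum_{i=1}^nh_1(X_i)+o_P(\sqrt n).
\]
Put $k=[nt]$ and divide by $\sqrt n$. The first term converges uniformly to $\Delta\lambda(t)$. The two sums together converge in distribution to $\sigma_hB$ by the continuous mapping theorem.

Part (2): By (\ref{eq:DV}) and (\ref{eq:linear}), uniformly in $k$,
\begin{equation}\label{eq:difference}
\begin{aligned}
  D_n^F(k)-D_n^L(k)&=\frac kn\big\{V(1{:}k)+V((k+1){:}n)-V(1{:}n)\big\}\\
  &=\frac{2k}{n}\,\frac{R_n((k+1){:}n)}{n-k-1}+o_P(\sqrt n).
\end{aligned}
\end{equation}
For $k\le(1-\eta)n$ and large $n$, the modulus of the leading term is at most $2R_n^*/(\eta n-1)=o_P(\sqrt n)$.

Part (3): Let $r_l$ be the ratio in (\ref{eq:end}), so that $r_1=0$. For $l=n-k\ge2$, the modulus of the leading term in (\ref{eq:difference}) is at most $4r_l$, and it is at least $r_l$ if $l\le n/2$. Moreover, $\max_{l>n/2}r_l\le2R_n^*/n=o_P(\sqrt n)$. This proves the equivalence.

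Under the null hypothesis the data do not depend on $n$, and (\ref{eq:end}) follows from the second assertion of Lemma~\ref{lem:halving}. In the independent case, (\ref{eq:doob}) holds with the same proof. It bounds the expected maximum of $r_l$ over each block $2^{s-1}<l\le2^s$ by $2c$. Hence $E\max_lr_l=O(\log n)$, which implies (\ref{eq:end}).
\end{proof}

\end{document}
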